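# Caching with Multi-State Items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sarlós handle caching with read and write costs by running a two-state metrical task system (MTS) for each item next to a classical caching algorithm, and they bound the competitive ratio by the sum of the two ratios. We ask what happens when an item has up to $d$ states, some of which occupy a cache of size $k$.

The sum becomes a product. Call an item *gated* if the distances between its cached and uncached states behave as though they all passed through one point. This holds whenever there is only one cached state or only one uncached state. For gated items, any $\beta$-competitive MTS algorithm yields a $(k+1)\beta$-competitive caching algorithm. In the worst case over gated items, the optimal deterministic ratio is exactly $2(k+1)(d-1)-1$, and for $d\ge3$ the optimal randomized ratio is $\Theta(k\log^2 d)$. In particular, a third state raises the randomized ratio from $\Theta(\log k)$ to $\Theta(k)$. The case $d=2$ gives the optimal deterministic ratio $2k+1$ for file caching with rejection. Without gates, four states already rule out any bound in terms of $k$ and $d$.

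## 1. INTRODUCTION

Classical caching makes one decision about each item: keep it or not. Dasgupta, Kumar, and Sarlós [8] observed that once writes to cached items have a cost, this decision is a nontrivial online problem even in an unlimited cache. They divide the work between two black boxes. A caching algorithm enforces the capacity, a two-state MTS algorithm decides whether each item is worth holding, and an item is held when both agree. The two competitive ratios add.

Often there are more than two things to do with an item. Here are three examples.

(i) A small memory cache sits in front of a large flash store. A remote record can be held in memory, copied to flash, or not held at all. Any copy speeds up reads and must be updated on writes.

(ii) A database can materialize a view in one of several layouts, or drop it. Each layout suits different queries and updates.

(iii) A record has one of two formats, whether or not it is cached. Converting it costs far more than loading it.

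In each case an item is a small task system, and the items interact only through the capacity. One would hope that good algorithms for caching and for a single item again combine at an additive cost. We determine the actual cost.

**Our contributions.** For gated items, which include those in (i) and (ii), we give a black-box composition that turns $\beta$-competitive MTS algorithms into a $(k+1)\beta$-competitive caching algorithm. A variant attains the exact deterministic ratio. Both allow arbitrary integer sizes, and the variant closes the gap between $2k+1$ and $2k+2$ left by Epstein et al. [11] for file caching with rejection.

Next, we show that randomization cannot reduce the factor $k+1$ to $O(\log k)$. This is already true in example (i), with unit sizes and only reads and writes. The proof uses a very large universe and widely spread costs.

Finally, we measure how far an item is from being gated. For fixed $k$ and $d$, a family of item types has a bounded ratio if and only if this measure is bounded. In example (iii) it is not.

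The worst-case ratios are as follows. The entry $\Theta(\log k)$ follows from earlier work.

| States per item | Deterministic | Randomized |
|---|---|---|
| $d=2$ | $2k+1$ | $\Theta(\log k)$ |
| $d=3$ | $4k+3$ | $\Theta(k)$ |
| $d\ge4$, gated | $2(k+1)(d-1)-1$ | $\Theta(k\log^2d)$ |
| $d\ge4$, unrestricted | unbounded | unbounded |

## 2. RELATED WORK

Paging has deterministic ratio $k$ [14] and randomized ratio $\Theta(\log k)$ [12]. An MTS with $d$ states has deterministic ratio $2d-1$ [5] and worst-case randomized ratio $\Theta(\log^2d)$ [6, 7]. Our entire problem is an MTS, but treating it as one gives bounds that grow with the number of items.

The closest work is the additive composition of [8] and the similar one of Khare and Young [13] for caching with rental costs. Both use two states per item. So does caching with rejection, for which Epstein et al. [11] give a randomized $O(\log k)$ bound and a deterministic lower bound of $2k+1$. They match the latter for paging and for the bit and fault models, and obtain $2k+2$ in general. Particular kinds of multi-state items appear in caching with zapping [13], writeback-aware caching [3], and multi-level paging [2]. We know of no earlier treatment of arbitrary task systems as items.

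Several of our tools are borrowed. Charging items a common rent per unit size comes from Young's Landlord algorithm [16], and separating coupled control problems by a price goes back to Whittle [15]. Our deterministic bounds adapt the standard potential and adversary for task systems [4, 5]. Our randomized lower bound embeds an online covering problem. Doron-Arad and Naor [10] proved an $\Omega(\sqrt m)$ bound for online set cover with $m$ sets by shrinking a family of candidate covers. We also shrink such a family, but each of our constraints may involve only $k+1$ items. For this we use long codes, as in the hardness of hypergraph vertex cover [9]. Section 6 uses the block-merging adversary familiar from online recoloring [1].

## 3. PRELIMINARIES

Let $k\ge1$ be the cache size and $U$ a finite universe. Item $j\in U$ has an integer size $z_j\ge1$ and a finite metric space $(M_j,D)$ of at most $d$ states. The states are split into nonempty sets $I_j$ (*cached*) and $O_j$ (*uncached*), and the item starts at a state $o_j\in O_j$. We drop the subscript when the item is clear.

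A configuration assigns a state to each item. It is *feasible* if the cached items have total size at most $k$. A request $\langle i,c\rangle$ names an item $i$ and a *task* $c:M_i\to[0,\infty)$. The algorithm moves to a feasible configuration, pays the total distance moved, and then pays $c$ at the state of $i$. We write $c_i=c$ and $c_j=0$ for $j\ne i$.

DEFINITION 1 (COMPETITIVE RATIO). *An online algorithm is $\rho$-competitive if $\mathrm E[\mathrm{cost}(\sigma)]\le\rho\cdot\mathrm{OPT}(\sigma)+b$ for every request sequence $\sigma$, where $b$ does not depend on $\sigma$. The optimal ratio for a class of items is the supremum, over universes drawn from the class, of the infimum of achievable $\rho$.*

The *closed cost* $\mathrm{cost}^\circ$ of a schedule includes a final return of every item to its start. It differs from the cost by a bounded amount. Let $\mathrm{OPT}^\circ_h$ be the least closed cost achievable with a cache of size $h\le k$.

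### 3.1 Metrical task systems

An MTS is a single item with no capacity constraint. Let $\beta(M)$ be the optimal randomized ratio on $M$, and let $\beta_d$ be its supremum over spaces with at most $d$ points. Then $\beta_1=1$ and $\beta_d=\Theta(\log^2d)$ for $d\ge2$ [6, 7].

The *work function* $W(x)$ is the least cost of serving the tasks so far and ending at $x$. Initially $W(x)=D(o,x)$, and a task $c$ changes it to
$$W'(x)=\min_y\{W(y)+c(y)+D(y,x)\}.\tag{1}$$
We always have $|W(x)-W(y)|\le D(x,y)$ and $W'\ge W$.

### 3.2 Two-state items

In *caching with rejection*, each request to an absent file is served either by loading the file or by paying a penalty that comes with the request. In closed cost, this is our problem with two states at distance half the loading cost, and with tasks that charge only the uncached state.

For general two-state items, the composition of [8, 13] works as follows. Give the costs of the uncached states to an $\alpha$-competitive algorithm for caching with rejection. Give the full tasks to a 3-competitive MTS algorithm for each item. Cache an item when both algorithms do. Every payment is then also made by one of the two, so the ratio is at most $\alpha+3$. With [11, 12], the optimal randomized ratio for $d=2$ is $\Theta(\log k)$.

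### 3.3 Gates

DEFINITION 2 (GATE). *An item is gated if there is a function $g:M\to\mathbb R$ such that $D(y,u)=g(y)+g(u)$ for all $y\in I$ and $u\in O$.*

If $I$ or $O$ is a single point, the distance from that point serves as $g$. Hence every item with at most three states is gated. For $f:M\to\mathbb R$, define
$$\mathrm{In}(f)=\min_{y\in I}\{f(y)-g(y)\},\qquad \mathrm{Out}(f)=\min_{u\in O}\{f(u)+g(u)\}.$$

## 4. AN ONLINE ALGORITHM

Throughout this section all items are gated. The idea is to auction the cache at every request. Each item bids for space, and the clearing price is added to its work function as a fictitious rent on the cached states. The gate ensures that the total rent is a lower bound on the optimum. We first use the auction to drive black-box MTS algorithms, and then change the bids to obtain the exact deterministic ratio.

**Algorithm 1** The auction for one request

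1. For each item $j$, let $f_j=W_j+c_j$ and $v_j=\max\{0,\mathrm{Out}(f_j)-\mathrm{In}(f_j)\}$.
2. Each item $j$ submits a number $\mathrm{bid}_j\in[0,v_j]$.
3. Let $\lambda\ge0$ be the least value for which $C=\{j:\mathrm{bid}_j>\lambda z_j\}$ has total size at most $k$.
4. Allow only the items of $C$ to be cached.
5. Update every $W_j$ by (1) with the task $c_j+\lambda z_j\mathbf 1_{I_j}$.

Let $C^+=\{j:\mathrm{bid}_j\ge\lambda z_j\}$. If $\lambda>0$, then $C^+$ has total size at least $k+1$, by the minimality of $\lambda$. Let $\Lambda$ be the sum of $\lambda$ over all requests, and let $V$ be the final value of $\sum_jW_j(o_j)$.

LEMMA 3. *For any bids allowed by line 2 and any $h\le k$,*
$$(k+1)\Lambda\le V\le \mathrm{OPT}^\circ_h+h\Lambda .$$

PROOF. If an optimal schedule for cache size $h$ is charged the rents, it pays at most $h\Lambda$ more. This gives the second inequality.

For the first, consider a request with $\lambda>0$ and an item $j\in C^+$. Put $t=\lambda z_j$. Since $0<t\le v_j$, we have $\mathrm{Out}(f)\ge\mathrm{In}(f)+t$. Fix $x\in I$. For $u\in O$,
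$$f(u)+D(u,x)-g(x)=f(u)+g(u)\ge \mathrm{In}(f)+t.$$
For $y\in I$, the triangle inequality gives $D(y,x)\ge D(x,o)-D(y,o)=g(x)-g(y)$, so
$$f(y)+t+D(y,x)-g(x)\ge f(y)-g(y)+t\ge\mathrm{In}(f)+t.$$
By (1), $\mathrm{In}(W')\ge\mathrm{In}(f)+t\ge\mathrm{In}(W)+t$.

No $\mathrm{In}(W_j)$ ever decreases, so $\sum_j\mathrm{In}(W_j)$ grows by at least $(k+1)\Lambda$ in total. Initially $\mathrm{In}(W)=g(o)$. At all times $\mathrm{In}(W)\le W(o)+g(o)$, because $W(y)\le W(o)+D(o,y)$. Hence the total growth is at most $V$. □

We now describe the black-box algorithm. Every item bids $v_j$ and runs its own MTS algorithm $\mathcal B_j$. If $j\in C$, then $\mathcal B_j$ receives the task $\hat c_j=c_j$. If $j\notin C$, it receives the task that agrees with $c_j$ on $O_j$ and has
$$\hat c_j(y)=\min_{u\in O_j}\{c_j(u)+2D(u,y)\}\qquad(y\in I_j).\tag{2}$$
The item takes the state chosen by $\mathcal B_j$, with one exception. If $j\notin C$ and $\mathcal B_j$ chooses $y\in I_j$, the item takes a minimizer $u$ of (2).

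THEOREM 4. *If the items are gated and every $\mathcal B_j$ is $\beta$-competitive, possibly using randomness, then this algorithm is $(k+1)\beta$-competitive. Against an optimum with cache size $h\le k$, its ratio is at most $\beta\frac{k+1}{k+1-h}$.*

PROOF. Only items of $C$ are cached, so the configuration is feasible. Replacing $y$ by $u$ adds at most $2D(u,y)$ to the movement, and (2) includes this amount. Thus our cost is at most the total cost of the $\mathcal B_j$.

Let $\hat W_j$ be the work function of the tasks $\hat c_j$. We show by induction that $\hat W_j\le W_j$. For $j\in C$ the step is immediate. For $j\notin C$ we have $t=\lambda z_j\ge\mathrm{Out}(f)-\mathrm{In}(f)$. If $u$ attains $\mathrm{Out}(f)$, then every $y\in I$ satisfies
$$f(y)+t\ge \mathrm{In}(f)+g(y)+t\ge\mathrm{Out}(f)+g(y)=f(u)+D(u,y).$$
So the minimum defining $W'(x)$ is always attained at an uncached state. There $\hat c_j=c_j$, which completes the step.

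The tasks $\hat c_j$ depend only on $\sigma$, so the guarantee of $\mathcal B_j$ applies even if it is randomized. Our expected cost is therefore at most $\beta V$ plus a constant. Lemma 3 gives $V\le\frac{k+1}{k+1-h}\mathrm{OPT}^\circ_h$. □

### 4.1 An optimal deterministic version

With $\beta=2d-1$, Theorem 4 gives $(k+1)(2d-1)$. To improve this, we let each item bid the rent at which the work function algorithm would become indifferent to being cached.

Let $s$ be the current state of item $j$. Let $y^*\in I$ and $u^*\in O$ minimize $f(x)+D(s,x)$ within their respective sets, and put
$$\mathrm{bid}_j=\max\{0,\ f(u^*)+D(s,u^*)-f(y^*)-D(s,y^*)\}.$$
The item moves to $y^*$ if $j\in C$ and to $u^*$ otherwise.

THEOREM 5. *For gated items with at most $d$ states, this algorithm satisfies*
$$\mathrm{cost}^\circ\le\big(2(k+1)(d-1)-1\big)\,\mathrm{OPT}^\circ_k .$$

PROOF. We first check that the bids are allowed. If $u$ attains $\mathrm{Out}(f)$, then
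$$f(u^*)+D(s,u^*)\le f(u)+D(u,y^*)+D(s,y^*)=\mathrm{Out}(f)+g(y^*)+D(s,y^*).$$
Since $f(y^*)-g(y^*)\ge\mathrm{In}(f)$, we get $\mathrm{bid}_j\le v_j$.

Fix a request and an item. Let $t=\lambda z_j$, $\tilde c=c_j+t\mathbf 1_I$, and $\Delta=W'-W\ge0$. The new state $s'$ minimizes $W(x)+\tilde c(x)+D(s,x)$ over all of $M$. Every such minimizer $x$ satisfies
$$W'(s)=W(x)+\tilde c(x)+D(s,x)\ge W'(x)+D(s,x)\ge W'(s),$$
and hence
$$\Delta(x)=\tilde c(x),\qquad W'(x)=W'(s)-D(s,x).\tag{3}$$

Use the potential $\Phi_j=2\sum_xW(x)-W(s)$. By (3), it grows by $2\sum_x\Delta(x)-\Delta(s)+D(s,s')$, while the item pays $D(s,s')+\Delta(s')-t\mathbf 1_I(s')$. The growth exceeds the payment by
$$\sum_{x\ne s}\Delta(x)+\sum_{x\ne s'}\Delta(x)+t\mathbf 1_I(s')\ \ge\ 0.\tag{4}$$

Suppose $\lambda>0$ and $j\in C^+$. Then $y^*$ is a minimizer, so $\Delta(y^*)\ge t$. Either $s'\in I$ or $s'\neq y^*$, so the last two terms of (4) sum to at least $t$. If $s\in O$, the first term is also at least $t$. The set $C^+$ has total size at least $k+1$, so some member of it was uncached before the request. The excesses (4) therefore sum to at least $(k+2)\lambda$ over all items.

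Initially $\Phi_j=2\sum_xD(o,x)$. Using $W(x)\le W(o)+D(o,x)$ at the end, the total growth of $\Phi_j$ is at most $(2d-1)W_j(o_j)-D(o_j,s_j)$, where $s_j$ is the final state. Thus, by Lemma 3,
$$\mathrm{cost}^\circ\le(2d-1)V-(k+2)\Lambda\le(2d-1)\mathrm{OPT}^\circ_k+\big(2k(d-1)-2\big)\Lambda .$$
The last coefficient is nonnegative, and Lemma 3 also gives $\Lambda\le\mathrm{OPT}^\circ_k$. □

**Caching with rejection.** An uncached item that is not requested bids zero, so only requested items are loaded. For $d=2$, Theorem 5 therefore gives a $(2k+1)$-competitive algorithm for caching with rejection, with arbitrary sizes and loading costs and no additive term. This matches the lower bound of [11].

## 5. LOWER BOUNDS

In this section we show that the product is necessary. All items have unit size.

### 5.1 Deterministic algorithms

We recall an argument of [5]. A token moves among $N$ points at mutual distance 1. Each task charges $\varepsilon\le1$ to the token's current point and nothing elsewhere. If the token pays $X$ in total, then from any start the offline optimum is at most
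$$\frac{(1+\varepsilon)X}{2N-1}+1.\tag{5}$$
To see this, keep $2N-1$ offline tokens, one at the online token and two at every other point. Together they pay $\varepsilon$ per task. When the online token moves, one of them makes the reverse move after the task. Now average.

THEOREM 6. *For $k\ge1$ and $d\ge2$, the optimal deterministic ratio for gated items is exactly $2(k+1)(d-1)-1$, even if each item has one cached state. If each item has one uncached state, the ratio is still at least $k(2d-3)$.*

PROOF. The upper bound is Theorem 5. For the first lower bound, take $k+1$ items. Each is a star with a cached center and $d-1$ uncached leaves at distance $1/2$ from it. Consider the $N=(k+1)(d-1)$ pairs $(i,u)$ of an item and a leaf. The algorithm always occupies at least one pair.

Place a token on an occupied pair $(i,u)$ and request $\langle i,\varepsilon\mathbf 1_u\rangle$. When item $i$ leaves $u$, move the token to another occupied pair and continue. The length of a closed walk in the star is its number of departures from leaves, so $X\le\mathrm{cost}^\circ$. Conversely, an offline token at $(i,u)$ can be simulated by keeping $i$ at $u$ and caching all other items, at the same cost up to a constant. Since $X\to\infty$, (5) gives a ratio of at least $(2N-1)/(1+\varepsilon)$. Let $\varepsilon\to0$.

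For the second bound, take one light item with two states at distance 1, and $k$ heavy items. A heavy item has $d-1$ low states at mutual distance 1 and a top state at distance $H\ge1$ from them. Its only uncached state is one of the low states.

In each round, charge the uncached state of the light item until it is cached, as it must eventually be if the algorithm is competitive. Some heavy item is now uncached. Charge $\varepsilon$ to its current state until it has incurred a further cost of at least $H$. This happens at the latest when it moves to the top.

Offline, pick a heavy item that is chosen in at most a $1/k$ fraction of the rounds. It shares one slot with the light item, and the other heavy items stay at the top. Apply (5) to a token that follows the chosen item but stays put on the round's last task, so that $X\le H+1$. A round that chooses this item costs at most $(1+\varepsilon)(H+1)/(2d-3)+4$ offline, and the other rounds are free. Let $H\to\infty$ and $\varepsilon\to0$. □

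### 5.2 Randomized algorithms

Randomization defeats adversaries like these, which watch the algorithm's state. We first describe the replacement informally, in terms of example (i). Reading $k+1$ items over and over forces one of them onto flash. We choose many such groups, all met by a hidden set containing a $1/(k+1)$ fraction of the items, and reveal that set very slowly. An online algorithm must either keep nearly everything on flash and pay for the writes, or keep copying new items there.

We need the following form of the minimax principle.

LEMMA 7. *Let $0<\gamma<\beta(M)$. After rescaling $M$, there is a finitely supported distribution $\mu$ on finite task sequences such that, from every start, the expected offline optimum is at most 1 and every online algorithm has expected cost at least $\gamma$.*

PROOF. Fix a start, let $\delta$ be the diameter of $M$, and put $K=\delta+\gamma(\delta+1)$. No randomized algorithm satisfies $\mathrm E[\mathrm{cost}]\le\gamma\,\mathrm{OPT}+K$ on all sequences. The deterministic algorithms form a product of finite sets, and the cost on a given sequence depends on finitely many coordinates. By compactness of the probability measures on this product, the inequality is already unachievable on some finite set of sequences.

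The minimax theorem for this finite game gives $\mu$ with $\mathrm E[\mathrm{cost}]>\gamma\,\mathrm E[\mathrm{OPT}]+K$ for every algorithm. Changing the start changes the best online and offline costs by at most $\delta$. Divide all distances and tasks by $\mathrm E[\mathrm{OPT}]+\delta+1$. □

THEOREM 8. *For $k\ge1$ and $d\ge3$, the optimal randomized ratio for gated items lies between $(k+1)\beta_{d-2}$ and $(k+1)\beta_d$. The lower bound holds even if each item has one cached state.*

PROOF. The upper bound is Theorem 4. For the lower bound, let $q=k+1$. Fix a space $M$ with at most $d-2$ points, and take $\gamma$ and $\mu$ as in Lemma 7. Choose $H\ge\max\{1,q\gamma,\operatorname{diam}M\}$ so large that $\sum_{c\in\tau}\max c\le H$ for every sequence $\tau$ in the support of $\mu$.

*The items.* Let $L$ be the set of leaves of a complete $w$-ary tree of depth $R$. Let $U=\mathbb Z_q^L$ and $n=|U|$. Each item has a cached state `in` and an uncached state `out` at distance $\eta$, where $0<\eta\le1$ and $2k\eta n^q\le n/(qR)$. It also has an uncached copy of $M$, every point of which is at distance $H$ from both `in` and `out`. An item in this copy is *parked*. A *read* costs $\eta$ at `out` and nothing elsewhere.

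For nonempty $S\subseteq L$, an *$S$-group* is a tuple of items $(x^0,\dots,x^k)$ with $x^j_\ell=x^0_\ell+j$ for all $\ell\in S$ and all $j$. Its members are distinct, and there are at most $n^q$ such groups.

*The requests.* The sequence consists of independent epochs. An epoch picks a uniformly random leaf $a$ and has $R$ rounds. Let $S_r$ be the set of leaves below the ancestor of $a$ at depth $r$. Round $r$ has two steps.

1. For each $S_r$-group in lexicographic order, make $\lceil Hn/\eta\rceil$ passes, each of which reads all its members.
2. For each item in turn, draw a fresh sequence from $\mu$ and issue it to that item, with cost zero at `in` and `out`.

*Offline cost.* During the epoch, park exactly the $n/q$ items with $x_a=0$. Every group has one parked member. Cache the other $k$ while the group is read, and then drop them. The expected cost of the epoch is at most
$$2H\frac nq+R\Big(\frac nq+2k\eta n^q\Big)\le\frac nq(R+2H+1).\tag{6}$$

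*Online cost.* It suffices to consider a deterministic algorithm. Condition on all requests before round $r$. Let $P$ be the set of parked items at that moment, and let $p=|P|/n$.

Each item of $P$ incurs expected cost at least $\gamma$ in the round. If it leaves $M$ before its turn in step 2, it pays $H\ge\gamma$. Otherwise, consider the online algorithm on $M$ that follows the item during its turn and stays put once the item leaves. By the choice of $H$, this algorithm pays no more than the item does, and Lemma 7 applies.

We turn to the items outside $P$. Let $m(S)$ be the least number of items that must be added to $P$ to meet every $S$-group. Let $Q\supseteq P$ be the set of items parked at some moment of step 1, including its beginning. If $Q$ meets every group, then the items outside $P$ pay at least $Hm(S_r)$. Otherwise, some group avoids $Q$. At the start of each of its passes, one of its $k+1$ members is at `out`, and that member must move or pay for its read. The group therefore pays at least $Hn\ge Hm(S_r)$.

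It remains to bound $m(S)$. For $y\in\mathbb Z_q^S$, let $F_y=\{x\in U:x|_S=y\}$, and let $\phi_S(y)$ be the fraction of $F_y$ outside $P$. A set that meets every group contains one of $F_y,F_{y+\mathbf 1},\dots,F_{y+k\mathbf 1}$ entirely, since otherwise one omitted item from each would form a group. Hence, for uniform $y$,
$$\frac{m(S)}n\ge\frac1q\,\mathrm E_y\min_j\phi_S(y+j\mathbf 1)\ge\frac{1-p}q-\mathrm E_y\big|\phi_S(y)-(1-p)\big|.\tag{7}$$

Given the past, $S_r$ is uniform among $w$ disjoint sets $S$. Under the uniform measure on $U$, the function $x\mapsto\phi_S(x|_S)-(1-p)$ is the orthogonal projection of $\mathbf 1_{U\setminus P}-(1-p)$ onto the mean-zero functions of $x|_S$. These $w$ subspaces are mutually orthogonal, so the squared norms of the projections sum to at most $p(1-p)\le1/4$. By Cauchy–Schwarz, the expectation subtracted in (7) averages at most $1/(2\sqrt w)$.

Since $H\ge q\gamma$, the expected cost of the round is at least
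$$n\Big(\gamma p+\frac{H(1-p)}q-\frac H{2\sqrt w}\Big)\ge n\Big(\gamma-\frac H{2\sqrt w}\Big).$$
Comparing with (6) over many epochs, the ratio is at least
$$q\Big(\gamma-\frac H{2\sqrt w}\Big)\frac R{R+2H+1}.$$
The constant $H$ does not depend on $w$ or $R$. Let both tend to infinity, then let $\gamma\to\beta(M)$, and take the supremum over $M$. □

For $d=3$, the space $M$ is the single state "on flash", and $\mu$ can be one write of cost 1. We may charge this write at `in` as well, since the offline cache is empty in step 2. Thus reads and writes alone force the ratio $k+1$ in example (i).

## 6. ITEMS WITHOUT A GATE

Define the *skew* of an item as
$$\kappa=\max_{y,y'\in I,\ u,u'\in O}\frac{D(y,u')+D(y',u)}{D(y,u)+D(y',u')}.$$
Gated items have skew 1. In contrast, take the four corners of a $1\times\eta$ rectangle in $\ell_1$, with the two ends of one long side cached. This is example (iii), and its skew exceeds $1/\eta$.

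THEOREM 9. *(a) For items with at most $d$ states and skew at most $\kappa$, the optimal deterministic and randomized ratios are at most $2\kappa+3$ times those for gated items with at most $d$ states.*

*(b) For every $k\ge1$ and every item of skew $\kappa$, there is a universe of unit-size copies of it on which every randomized algorithm has ratio $\Omega(\log\kappa)$. In particular, the optimal ratio for unrestricted four-state items is infinite.*

PROOF. (a) Let $y_0\in I$ and $u_0\in O$ be a closest pair, at distance $\delta$. Keep the distances within $I$ and within $O$, and set $D'(y,u)=D(y,y_0)+\delta+D(u_0,u)$. This metric is gated, and
$$D(y,u)\le D'(y,u)\le D(y,u_0)+D(y_0,u)+3\delta\le\kappa\big(D(y,u)+\delta\big)+3\delta\le(2\kappa+3)D(y,u).$$
Run an algorithm for $D'$.

(b) We may assume that $\kappa$ is large. Let $(y_0,u_0)$ and $(y_1,u_1)$ be the pairs in the denominator of a maximizing quadruple, and let $\eta=D(y_0,u_0)+D(y_1,u_1)$. The four distances between the two pairs differ by at most $\eta$, so the least is at least $(\kappa-2)\eta/2$. Scale so that the least equals 1. Then $\eta\le2/(\kappa-2)$, and we can choose $m=\Omega(\log\kappa)$ and $n=2^m$ with $2m^2n^2\eta\le1$.

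Take $n$ variable items and $k-1$ filler items. A variable at $y_v$ or $u_v$ has *bit* $v$. A *pass* for the clause "$x_i=v$ or $x_j=v'$", where $i\ne j$, requests every item once. It charges 1 to a filler away from $y_0$, to a variable outside the four states, to $i$ at $u_{1-v}$, and to $j$ at $u_{1-v'}$. In a pass of total cost zero, nothing moves and the fillers take $k-1$ slots. So $i$ or $j$ is uncached, and the bits satisfy the clause.

Any other pass costs at least $\xi$, the least distance between distinct states. A *sweep* of a formula makes $\lceil1/\xi\rceil$ passes for each clause, in lexicographic order. If a sweep costs less than 1, then each clause has a pass of cost zero and all these passes see the same bits. Those bits satisfy the formula.

Each independent epoch picks $x^*\in\{0,1\}^n$ uniformly. For $r=1,\dots,m$, the formula $\Psi_r$ requires $x_i\oplus x_j=x_i^*\oplus x_j^*$ whenever $i$ and $j$ lie in the same dyadic block of length $2^r$. It has at most $n^2$ clauses. Round $r$ consists of $mn$ sweeps of $\Psi_r$.

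Offline, keep the fillers at $y_0$ and variable $i$ at $u_{x_i^*}$. For each clause, temporarily cache the variable whose literal is false, if there is one. After the initial setup, an epoch costs at most $(1+\eta)n+2\eta m^2n^3\le3n$.

Fix a deterministic online algorithm. Let $x^r$ be the bits seen in the first sweep of round $r$ that costs less than 1. If there is no such sweep, the round costs at least $mn$, and we let $x^r$ be the lexicographically first solution of $\Psi_r$. In all cases, the epoch costs at least $\sum_{r=2}^m\|x^r-x^{r-1}\|_1$.

Given the first $r-1$ rounds, $x^*$ is uniform among the solutions of $\Psi_{r-1}$. So $x^{r-1}\oplus x^*$ is constant on each block of length $2^{r-1}$, with independent uniform values. On the other hand, $x^r\oplus x^*$ is constant on each block of length $2^r$. Each such block must therefore change half its bits with probability $1/2$. The expected cost of the epoch is at least $(m-1)n/4$, and the ratio is at least $(m-1)/12$. □

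## 7. CONCLUSIONS

The additive composition of caching with task systems does not extend beyond two states. For gated items with three or more states, sharing a cache multiplies the worst-case ratio by $\Theta(k)$, with or without randomization. With four states and no gate, the ratio is unbounded even for a cache of size one.

Several questions remain. Our randomized lower bound for gated items uses at least two uncached states, so it does not settle example (ii). It also uses a very large universe, and it would be useful to know the ratio as a function of $|U|$. Finally, we have placed the dependence on the skew only between $\log\kappa$ and $\kappa$.
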